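# A Short Convergence Proof for the Conical Algorithm for Optimizing over Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thoai's conical algorithm minimizes a continuous function over the efficient or weakly efficient set of a multiple objective program with an $\mathbb{R}^k_+$–convex outcome set. We give a short and self-contained proof of its convergence theorem: a finite run ends with an optimal efficient solution, and in an infinite run with exhaustive partitions every cluster point of the relaxed solutions is optimal over the weakly efficient set. The proof follows only the shortest edge of each cone. We also treat Thoai's biobjective variant, under closedness and solvability assumptions, and correct one statement about it.

**Key words:** Multiple objective programming, Optimizing over efficient sets, Global optimization, Conical algorithm, Convergence

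## 1. Introduction

Let $X\subset\mathbb{R}^n$ be closed, let $c=(c_1,\dots,c_k):X\to\mathbb{R}^k$ be continuous, and consider the multiple objective program

$$\max\ c_i(x)\ (i=1,\dots,k),\quad \text{s.t. } x\in X. \tag{MOP}$$

Inequalities between vectors are read componentwise. A point $x\in X$ is *efficient* if $y\in X$ and $c(y)\geqslant c(x)$ imply $c(y)=c(x)$. It is *weakly efficient* if no $y\in X$ satisfies $c(y)>c(x)$. These points form the sets $E_X\subseteq W_X$. For a continuous function $f:X\to\mathbb{R}$, we are concerned with the problems

$$\min\{f(x):x\in E_X\}, \tag{P}$$

$$\min\{f(x):x\in W_X\}. \tag{P$'$}$$

Their study goes back to Philip [9] and Benson [1, 2]. Thoai [11] solves them by conical branch and bound in the space of objective values, extending the method of Horst and Thoai [5] for linear (MOP). The ingredients are Tuy's cut [13], exhaustive conical partitions [12] and the decomposition scheme of [4] (see also [6], and [8] for partition rules that need not be exhaustive).

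The purpose of this note is to simplify the proof of the main result of [11], its Propositions 6 and 7, under the assumptions made there. The argument in [11] passes to a nested subsequence of the selected cones and asserts that the limit of the relaxed solutions lies on the boundary of a certain convex set $G$. Both steps need justification. An infinite family of cones from a partition tree may contain no nested pair. The usual argument for the second step shows that the $k$ points where the edges leave $G$ all converge to the boundary point of the limit ray, which rests on the continuity of the radial function of $G$.

We replace these steps by one observation: *the relaxed solution is at least as long as the shortest edge of its cone*, each edge being cut off where it leaves $G$. In the limit the two vectors lie on one ray, so the relaxed solution dominates a boundary point of $G$ and is weakly efficient. Continuity of the radial function, monotonicity of the bounds and compactness of the weakly efficient outcomes are not needed.

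The other ingredients are classical. The pigeonhole step is the proof of König's lemma [7], and following a given solution through the list of partition sets is standard in branch and bound (cf., e.g., [6] and [3, Theorem 5.1]). We have not seen the shortest edge used in this way, although the observation is elementary.

Section 2 restates the problem in outcome space, and Section 3 contains the algorithm and the convergence proof. Section 4, which is not needed for that proof, deals with the biobjective variant.

## 2. Formulation in the outcome space

Let $Z=c(X)$ and $G=Z-\mathbb{R}^k_+$.

PROPOSITION 1. *We have $\operatorname{int}G=\{z: z<c(y)\text{ for some }y\in X\}$. In particular,*

*(i) a point $x\in X$ is weakly efficient if and only if $c(x)\notin\operatorname{int}G$;*

*(ii) if $w\leqslant z$ and $w\notin\operatorname{int}G$, then $z\notin\operatorname{int}G$.*

*Proof.* The set on the right is open and contained in $G$. Conversely, if $z\in\operatorname{int}G$, then $z+\varepsilon(1,\dots,1)\leqslant c(y)$ for some $\varepsilon>0$ and $y\in X$. □

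Since $c(x)\in G$ for all $x\in X$, the problem

$$\min\{f(x):x\in X,\ z=c(x)\in Z\cap\partial G\}, \tag{Q}$$

for which the results of [11] are stated, is Problem (P′) with the additional variable $z=c(x)$.

## 3. Conical algorithm

As in [11], we assume that $G$ is convex, that $W_X\neq\emptyset$, and that a point $v^0\in\operatorname{int}G$ with $c(W_X)\subseteq v^0+\mathbb{R}^k_+$ is given. Subtracting $v^0$ from $c$, we take $v^0=0$. The only fact quoted without proof is the line segment principle [10, Theorem 6.1]: if $G$ is convex, $0\in\operatorname{int}G$ and $u\in\operatorname{cl}G$, then $\sigma u\in\operatorname{int}G$ for $0\leqslant\sigma<1$.

### 3.1. CONICAL PARTITION

A *cone* is a subset of $K^0=\mathbb{R}^k_+$ positively spanned by $k$ linearly independent vectors. A *partition* of a cone $K$ is a finite family of cones, the *children* of $K$, whose union is $K$ and whose interiors are disjoint. Repeated partitioning generates a tree with root $K^0$. The process is *exhaustive* if the intersection of every infinite nested sequence of generated cones is a ray from the origin.

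### 3.2. LOWER BOUNDS

The algorithm of [11] presupposes that the edges of each generated cone $K$ meet $\partial G$, as they do when $c$ is bounded above on $X$. Let $v^1,\dots,v^k$ be the intersection points, which we call the *edge points* of $K$. Define

$$\mu(K)=\inf\Big\{f(x):x\in X,\ c(x)=\sum_{i=1}^k\lambda_iv^i,\ \lambda\geqslant0,\ \sum_{i=1}^k\lambda_i\geqslant1\Big\}, \tag{1}$$

with $\inf\emptyset=+\infty$. When the infimum is attained, $x(K)$ denotes a minimizer and $z(K)=c(x(K))$.

We measure length by $|z|=z_1+\dots+z_k$, which is linear, and agrees with the $\ell_1$-norm on $K^0$.

PROPOSITION 2. *(i) If $y\in W_X$ and $c(y)\in K$, then $\mu(K)\leqslant f(y)$.*

*(ii) If $x$ is feasible in (1), then $|c(x)|\geqslant\min_i|v^i|$.*

*Proof.* (i) Write $c(y)=\sum\lambda_iv^i$ with $\lambda\geqslant0$, and put $\sigma=\sum\lambda_i$. Then $c(y)=\sigma u$ with $u\in\operatorname{conv}\{v^1,\dots,v^k\}\subseteq\operatorname{cl}G$. Since $c(y)\notin\operatorname{int}G$, the line segment principle gives $\sigma\geqslant1$. Thus $y$ is feasible in (1).

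(ii) We have $|c(x)|=\sum\lambda_i|v^i|\geqslant\min_i|v^i|$. □

### 3.3. THE ALGORITHM

Upper bounds come from finite, possibly empty, sets $Q_0\subseteq Q_1\subseteq\cdots$ of efficient points. In [11] these are collected by testing solutions of the subproblems for efficiency, but their origin plays no role here. Let $\beta_q$ be the minimum of $f$ on $Q_q$, attained at $\xi^q$, with $\beta_q=+\infty$ if $Q_q=\emptyset$.

**Conical Algorithm** [11].

*Initialization:* Choose $Q_0$ and set $\mathcal K_0=\{K^0\}$.

*Iteration $q=0,1,\dots$:* If $\mathcal K_q\neq\emptyset$, select $K^q\in\mathcal K_q$ with the least bound and set $\mu_q=\mu(K^q)$. Otherwise set $\mu_q=\beta_q$.

If $\mu_q=\beta_q<+\infty$, stop. Otherwise partition $K^q$, form $Q_{q+1}$, and set

$$\mathcal K_{q+1}=(\mathcal K_q\setminus\{K^q\})\cup\{K: K\text{ is a child of }K^q,\ \mu(K)<\beta_{q+1}\}.$$

Each node of the tree is selected at most once. We write $(x^q,z^q)=(x(K^q),z(K^q))$ for those $q$ for which (1) has a minimizer.

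PROPOSITION 3. *Let $y\in W_X$. Then $\min\{\mu_q,\beta_q\}\leqslant f(y)$ for all $q$. If the algorithm is infinite, then $\mu_q\leqslant f(y)$ for all large $q$.*

*Proof.* As long as some cone of $\mathcal K_q$ contains $c(y)$, Proposition 2(i) gives $\mu_q\leqslant f(y)$. This is the case for $q=0$. It can cease only when a child $K$ containing $c(y)$ is rejected, and from then on $\beta_q\leqslant\mu(K)\leqslant f(y)$. Every cone admitted afterwards therefore has a bound below $f(y)$, and the cones admitted before account for only finitely many iterations. □

In particular, the algorithm stops if its list becomes empty.

PROPOSITION 4. *If the algorithm stops at iteration $q$, then $\xi^q$ is an optimal solution of (P) and of (P′).*

*Proof.* The point $\xi^q$ is efficient, and $f(\xi^q)=\beta_q=\mu_q\leqslant f(y)$ for all $y\in W_X$ by Proposition 3. □

PROPOSITION 5. *Suppose that the algorithm is infinite and the partition process is exhaustive. Then every cluster point $(x^*,z^*)$ of $\{(x^q,z^q)\}$ is an optimal solution of (Q), and $x^*$ is an optimal solution of (P′). If $x^*$ is efficient, it is also an optimal solution of (P).*

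*Proof.* Let $(x^q,z^q)\to(x^*,z^*)$ along an infinite index set $N$. Then $x^*\in X$ and $z^*=c(x^*)$. Since $f(x^q)=\mu_q$, Proposition 3 gives $f(x^*)\leqslant f(y)$ for all $y\in W_X$. All assertions follow once we show that $z^*\notin\operatorname{int}G$.

Let $w^q$ be a shortest edge point of $K^q$. By Proposition 2(ii), $|w^q|\leqslant|z^q|$. After thinning out $N$ we thus have $w^q\to w^*$, where

$$w^*\in\partial G,\qquad |w^*|\leqslant|z^*|.$$

Call a generated cone *rich* if $K^q$ descends from it for infinitely many $q\in N$. The root is rich, and among the finitely many children of a rich cone one is rich. Hence there is an infinite nested sequence of rich cones. Each of them is closed and contains $w^q$ and $z^q$ for infinitely many $q\in N$, so it contains $w^*$ and $z^*$.

By exhaustiveness, $w^*$ and $z^*$ lie on one ray in $\mathbb{R}^k_+$. Therefore $w^*\leqslant z^*$, and Proposition 1(ii) gives $z^*\notin\operatorname{int}G$. □

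Propositions 4 and 5 are Propositions 6 and 7 of [11].

REMARK 1. The nested cones above are ancestors of the cones $K^q$, $q\in N$. They cannot be expected to come from that family itself. For instance, bisection of $[0,1]$ generates the intervals $[2^{-j-1},2^{-j}]$, no two of which are nested.

## 4. The case of two objectives

For $k=2$, Section 4 of [11] uses a special apex and a partition rule for which exhaustiveness is not assumed. Here we suppose that $G$ is convex and closed, that (1) has a minimizer whenever it is feasible, and that $Z$ has two distinct lexicographic maxima: $u^1$, with priority on $z_1$, and $u^2$, with priority on $z_2$. The closedness and the existence of these optima are automatic when $X$ is compact and nonempty.

### 4.1. CONICAL PARTITION IN $\mathbb{R}^2$

The apex is $v^0=(u^2_1,u^1_2)$. After the shift to $v^0=0$, the points $u^1,u^2$ lie on the positive coordinate axes. Since $0<(u^1+u^2)/2\in G$, we have $0\in\operatorname{int}G$. Moreover, as in [11],

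$$K^0\cap\partial G=c(E_X). \tag{2}$$

Indeed, every point of $Z$ outside $K^0$ is dominated by $u^1$ or $u^2$, so $c(E_X)\subseteq K^0\cap\partial G$. Conversely, let $z\in K^0\cap\partial G$. There is a $w\in Z$ with $w\geqslant z$, and every such $w$ equals $z$. For if, say, $w_1>z_1$, then $w_2<u^2_2$, and $z<(1-\varepsilon)w+\varepsilon u^2\in G$ for small $\varepsilon>0$, which contradicts $z\in\partial G$.

The cone $K^0$ may now miss some weakly efficient outcomes. But the proof of Proposition 3 only needs $c(y)\in K^0$. Hence that proposition holds for $y\in E_X$, and Proposition 4 holds for (P).

For a cone $K$, let $\ell_K$ be the linear form equal to $1$ at both edge points, and let $\bar z(K)$ attain

$$t(K)=\max\{\ell_K(z):z\in K\cap G\}.$$

Every maximizer lies in $\partial G$, hence in $c(E_X)$. The point $x(K)$ is added to the upper bound set whenever it is efficient. This happens if $t(K)=1$, because $z(K)$ is then a maximizer. Such a cone is rejected or, if it is $K^0$, stops the algorithm.

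Every cone $K^q$ that is partitioned thus has $t(K^q)>1$. Consequently $\bar z^q=\bar z(K^q)$ is interior to $K^q$, and $K^q$ is split along the ray through $\bar z^q$. A later cone either lies in a child of $K^q$ or has interior disjoint from $K^q$, so

$$\bar z^q\notin\operatorname{int}K^p\qquad(p>q). \tag{3}$$

### 4.2. CONVERGENCE OF THE ALGORITHM

PROPOSITION 6. *Under the assumptions and the partition rule of this section, the following hold.*

*(i) If $c$ is linear and $X$ is polyhedral, the algorithm stops with an optimal solution of (P).*

*(ii) If the algorithm is infinite, then $x^*$ is an optimal solution of (P) for every cluster point $(x^*,z^*)$ of $\{(x^q,z^q)\}$.*

*Proof.* (i) The set (2) consists of finitely many segments, and the points $\bar z^q$ are distinct by (3). Suppose that $\bar z^q$ is in the relative interior of one such segment. By maximality, $\ell_{K^q}$ is constant and greater than $1$ on it. The segment therefore contains no edge point of $K^q$ and lies in $\operatorname{int}K^q$. By (3), it contains no earlier splitting point. Hence each segment carries at most three splitting points, and the algorithm is finite.

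(ii) By Proposition 3 and (2), it again suffices to show that $z^*\notin\operatorname{int}G$. Pass to a subsequence along which $z^q\to z^*$, $\bar z^q\to\bar z$, and the edge points of $K^q$ tend to $a$ and $b$. The points $a,b,\bar z$ lie in the compact set $K^0\cap\partial G$.

If $a=b$, then $z^*\geqslant a$, because $z^q$ dominates the componentwise minimum of the edge points of $K^q$. Proposition 1(ii) applies.

Otherwise $a$ and $b$ span a cone $K$, since a ray from the origin meets $\partial G$ only once. We have $\bar z\in K$. Letting first $p$ and then $q$ tend to infinity in (3) gives $\bar z\notin\operatorname{int}K$. Thus $\bar z\in\{a,b\}$, and $t(K^q)\to\ell_K(\bar z)=1$. The point $t(K^q)z^q$ lies in $K^q$, and $\ell_{K^q}$ is at least $t(K^q)$ there, so it is not in $\operatorname{int}G$. Neither is its limit $z^*$. □

REMARK 2. Proposition 9(ii) of [11] asserts part (ii) for points $\bar x^q\in X$ with $c(\bar x^q)=\bar z^q$, in place of $x^q$. In that form it is false. Take

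$$X=\{x\in\mathbb{R}^3_+:x_1^2+x_2^2\leqslant1,\ x_3\leqslant1\},\quad c(x)=(x_1,x_2),\quad f(x)=x_1^2+x_2^2+x_3.$$

The optimal value of (P) is $1$. Every cone has $\mu(K)<1$, as the midpoint of its two edge points shows, so the algorithm is infinite. All $\bar x^q$ may be chosen with third coordinate $1$, and then $f=2$ at each of their cluster points.
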